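# MODE COLLAPSE OF ADJOINT SAMPLING: GENETIC DRIFT AND AN EXPONENTIAL BATCH-SIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adjoint Sampling (AS) trains a diffusion sampler on batches of its own output, labelled with the exact target score. Its theory concerns infinite batches, for which the optimal control is a fixed point and the weights of separated modes barely move. We prove that finite batches destroy this fixed point. Consider a mixture of unit-variance Gaussians with separation $\Delta$, in any fixed dimension and with any fixed number of modes. Start AS at the optimal control and solve every regression exactly. If the batch size satisfies $\log N=o(\Delta^2)$, then all modes but one disappear within $O(N)$ iterations, and none returns for $\exp((1-o(1))\Delta^2/8)$ iterations. For two modes on the line we prove a converse, so the critical batch size is $\exp(\Theta(\Delta^2))$. We also derive the limiting law of the weights under the two standard stabilizers. Replay gives a neutral Wright–Fisher diffusion. Velocity damping adds a drift that, for two modes, pushes against the lighter one. A buffer that keeps every sample provably prevents the collapse.

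## 1 INTRODUCTION

A sampler for a multimodal density must find the modes and give each the right probability. In statistical physics these probabilities encode free-energy differences, and in Bayesian inference they weigh competing explanations. Local Markov chains equilibrate them slowly, which is a main reason to learn a sampler instead (Zhang & Chen, 2022; Vargas et al., 2023).

Adjoint Sampling (Havens et al., 2025) learns a controlled diffusion by iteration. It draws a batch from the current model, evaluates the target score on that batch, and fits a new control by least squares. Anonymous (2026) analyzed this iteration with exact expectations. They showed that it can be unstable, and that every allocation of mass among well-separated Gaussian modes is a fixed point up to exponentially small terms. These results leave open the hope that a stable run with a good initialization keeps the correct weights. **We show that it does not, even when initialized at the exact solution, unless the batch size is exponential in the energy barrier.**

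**Contributions.** We keep exact regression and exact simulation, and restore only the finite batch.

- **Collapse from the optimal control.** For every subexponential batch size $N\to\infty$, a single mode survives after $O(N)$ iterations (Thm. 3.1). Exponentially large batches prevent this for two modes on the line (Thm. 3.2).
- **The effect of damping and replay.** We identify the diffusion limit of the weights for every damping parameter and replay window (Thm. 3.3). For two modes, a memory of $G$ iterations lengthens their lifetime by a factor $G^2$ if it comes from replay. The factor is only $O(G\log G)$ if it comes from damping (Cor. 3.4).
- **A remedy, and general targets.** Keeping all past samples holds the error at $O(N^{-1/2})$ over every subexponential horizon (Thm. 3.5). At fixed batch size, the collapse mechanism applies to modes of arbitrary shape (Prop. 3.6).

**Related work.** The closest result is Corollary 3.9 of Anonymous (2026), which gives the approximate neutrality of the weights in one exact update. It builds on the insensitivity of scores to mixing proportions (Wenliang & Kanagawa, 2021). Other theory for matching samplers concerns population-level updates (Havens et al., 2025; Domingo-Enrich & Han, 2026; Li et al., 2026). Blessing et al. (2026) proposed velocity damping partly as a defense against mode collapse.

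Loss of diversity under repeated resampling is classical genetic drift (Ethier & Kurtz, 1986). It appears in iterated learning (Reali & Griffiths, 2010), in generative models trained on their own output (Shumailov et al., 2024), and in particle samplers (Buchner, 2026; Yallup, 2026). Accumulating data is a known remedy for self-training (Gerstgrasser et al., 2024), and the factor $G^2$ is the seed-bank effect of Kaj et al. (2001). AS differs from these settings because it neither resamples its batch nor fits the batch's distribution. It regresses on the true score, so its neutrality has to be derived, to accuracy $o(1/N)$ per step. Our proof uses the fact that a diffusion chooses a mode before it resolves individual training points (Biroli et al., 2024). It also uses a corrector of the kind familiar from diffusion limits near a manifold of fixed points (Katzenberger, 1991).

## 2 BACKGROUND: ADJOINT SAMPLING WITH FINITE BATCHES

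Let $p^u$ be the law of $X_1$ for

$$dX_t=u(X_t,t)\,dt+dB_t,\qquad X_0=0.$$

Write $\gamma$ for the standard Gaussian density on $\mathbb R^d$. The regression label is $b=\nabla\log(p^{\rm tar}/\gamma)$, and the Brownian bridge kernel is $q_t(x,y)=\mathcal N(x;ty,t(1-t)I)$. For a buffer with distribution $\mu$, AS minimizes

$$\int_0^1\!\!\iint|u(x,t)-b(y)|^2q_t(x,y)\,dx\,\mu(dy)\,dt .$$

The unrestricted minimizer is

$$u_\mu(x,t)=\frac{\int b(y)q_t(x,y)\,\mu(dy)}{\int q_t(x,y)\,\mu(dy)}. \tag{1}$$

The optimal control is $u^*=u_{p^{\rm tar}}$.

Fix a damping parameter $\eta\in(0,1]$ and a replay window $R\ge1$. We start from $u_0=u^*$ and write $p_k=p^{u_k}$. Batch $k\ge1$ consists of $N$ independent draws from $p_{k-1}$. Let $\mu_k$ be the empirical measure of the last $R$ batches, where batches with index $k\le0$ are drawn from the target. The update is

$$u_k=(1-\eta)u_{k-1}+\eta\,u_{\mu_k}. \tag{2}$$

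We call the case $\eta=R=1$ *plain AS*.

## 3 THEORETICAL ANALYSIS

This section states the results, and the appendices prove them. Fix $d\ge1$, $K\ge2$, positive weights $\varpi_j$ summing to one, and points $\alpha_j\in\mathbb R^d$ with $\min_{i\ne j}|\alpha_i-\alpha_j|=1$. Except in Prop. 3.6, the target is

$$p^{\rm tar}=\sum_{j=1}^K\varpi_j\,\mathcal N(a_j,I),\qquad a_j=\Delta\alpha_j. \tag{3}$$

This family is favorable to AS. The mean-error multiplier of Anonymous (2026) vanishes at unit variance, so their instability plays no role. Their exponent $1/(2\varepsilon^2)$ equals $\Delta^2/8$ in our notation.

Let $U_j$ be the ball of radius $\Delta/8$ about $a_j$. Unless stated otherwise, limits are taken along any sequence with $N,\Delta\to\infty$.

We first ask **whether AS can keep a correct solution.**

**Theorem 3.1 (Collapse from the optimal control).** *Run plain AS with $\log N=o(\Delta^2)$. Let $k_{\rm col}$ be the first iteration whose batch lies in a single ball, and call that ball $U_{J^*}$.*

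1. *There is a constant $C$ such that $\mathbb P(k_{\rm col}>\lambda N)\le C/\lambda+o(1)$ for every $\lambda>0$.*
2. *For each $j$, $\mathbb P(J^*=j)\to\varpi_j$.*
3. *For every $\delta\in(0,1)$,*

$$\max_{k_{\rm col}\le k\le e^{(1-\delta)\Delta^2/8}}\mathrm{TV}\big(p_k,\mathcal N(a_{J^*},I)\big)\to0\quad\text{in probability.}$$

By part 2, samples pooled over many random seeds have the right weights, although each run has only one mode.

**Theorem 3.2 (Retention with exponential batches).** *Let $d=1$, $K=2$ and $a_{1,2}=\pm\Delta/2$. Run plain AS with $\log N/\Delta^2\to\infty$. For every fixed $M$,*

$$\max_{k\le N^M}\mathrm{TV}(p_k,p^{\rm tar})\to0\quad\text{in probability.}$$

Both theorems hold along every admissible sequence. Hence, for a given failure probability and large $N$ and $\Delta$, collapse occurs when $N\le e^{c\Delta^2}$. In the setting of Thm. 3.2, retention occurs when $N\ge e^{C\Delta^2}$. The proofs are in Appendices A–C.

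The mechanism is as follows. A trajectory chooses its mode at a time of order $\Delta^{-2}$, when Eq. 1 mainly sees how many buffer points each mode contains. The next batch is therefore close to a multinomial resampling of the current one. However, the positions of the points also perturb the mode probabilities, typically by much more than $1/N$. The proof shows that these perturbations average out, even when a mode has only a few samples left.

We next ask **whether damping or replay protects the modes.** Define

$$G=\frac1\eta+\frac{R-1}2,\qquad \varsigma=(1-\eta)\sum_{l\ge0}h_l^2,$$

where

$$\sum_{l\ge0}h_lz^l=\frac{\beta(z)}{1+\eta z\,\frac{1-\beta(z)}{1-z}},\qquad \beta(z)=\frac1R\sum_{i=0}^{R-1}z^i. \tag{4}$$

The number $G$ is the mean age of the training data behind a batch. We have $\varsigma=0$ without damping, and $\varsigma=1-\eta$ without replay.

For a probability vector $w$, let $r_j(t)$ be the posterior probability of $\{J=j\}$ given $(s\alpha_J+W_s)_{s\le t}$. Here $J\sim w$ and $W$ is an independent Brownian motion. Put

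$$\Gamma(w)=\operatorname{diag}(w)-ww^\top,\qquad D_j(w)=-\sum_i\frac1{w_i}\,\mathbb E\int_0^\infty r_i\,d\langle r_i,r_j\rangle .$$

**Theorem 3.3 (Diffusion limit of the weights).** *Fix $\eta$, $R$ and $0<\kappa<\min_j\varpi_j$, and let $\log N=o(\Delta^2)$. Stop the process $\tau\mapsto(p_{\lfloor N\tau\rfloor}(U_j))_j$ when a coordinate first falls to $\kappa$. It converges in distribution, jointly with its stopping time, to the correspondingly stopped solution of*

$$G\,dw=\varsigma\,D(w)\,d\tau+\Gamma(w)^{1/2}\,d\mathsf W_\tau,\qquad w(0)=\varpi, \tag{5}$$

*where $\mathsf W$ is a standard Brownian motion. In particular, some weight falls to $\kappa$ within $O_{\mathbb P}(N)$ iterations.*

**Corollary 3.4 (Damping acts against the lighter mode).** *For $K=2$ we have $D_1(w)=(2w_1-1)/3$. Let $\mathsf T$ be the time at which the solution of Eq. 5 reaches the boundary.*

1. *With replay alone, $\mathbb E\mathsf T=-2G^2\sum_j\varpi_j\log\varpi_j$.*
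2. *With damping alone, as $G=1/\eta\to\infty$,*

$$\mathbb E\mathsf T\sim\begin{cases}\frac32\,G\log\frac1{|\varpi_1-\varpi_2|},&\varpi_1\ne\varpi_2,\\[2pt] \frac34\,G\log G,&\varpi_1=\varpi_2.\end{cases}$$

*In the first of these two cases, the heavier mode wins with probability tending to one.*

Replay averages the data before forming the ratio in Eq. 1. Damping averages the ratios, which reduces their variance but keeps their bias. Appendix D contains the proofs.

Finally, we ask **whether collapse can be avoided with small batches.**

**Theorem 3.5 (A growing buffer prevents collapse).** *Let $\eta=1$, and let $\mu_k$ be the empirical measure of batches $1,\dots,k$. If $\log(Nk_{\max})=o(\Delta^2)$, then*

$$\max_{k\le k_{\max}}\mathrm{TV}(p_k,p^{\rm tar})=O_{\mathbb P}(N^{-1/2}).$$

**Generalizability.** At fixed batch size, neither Gaussian modes nor stability is needed.

**Proposition 3.6 (Modes of arbitrary shape).** *Let $p^{\rm tar}_\Delta$ be positive $C^1$ densities such that, for every $r$,*

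$$\sup_\Delta\max_j\sup_{|z|\le r}|\nabla\log p_\Delta^{\rm tar}(a_j+z)|<\infty .$$

*Fix $N$. Run plain AS from a batch that has $n_{1,j}$ points within bounded distance of $a_j$, where $\sum_jn_{1,j}=N$. As $\Delta\to\infty$, the counts in the balls $U_j$ converge in finite-dimensional distributions to the Wright–Fisher chain $n_{k+1}\sim\mathrm{Multinomial}(N,n_k/N)$.*

These two results are proved in Appendices E and F.

## 4 DISCUSSION

The slow weight correction found by Anonymous (2026) cannot be avoided by a good initialization. The restoring force is too weak to balance sampling noise, so continued training loses modes that the sampler already had. The relevant training length is comparable to the batch size. Experiments with far fewer iterations than samples per batch will therefore miss the collapse.

The ranking of the stabilizers also changes. Anonymous (2026) found damping more effective than replay against instability. For retaining two modes, replay is better by nearly a factor $G$. A growing buffer preserves correct weights, although we do not claim that it repairs wrong ones.

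The analysis has four limits:

- The exponential range of batch sizes is proved only for the targets in Eq. 3.
- The converse covers two modes on the line, and the constants in the two exponents are not matched.
- With damping or a finite replay window, we follow the weights only until one reaches an arbitrarily small fixed level.
- We solve each regression exactly. A neural network may add biases of its own, and we report no experiments.

## A ONE UPDATE NEAR A GAUSSIAN MIXTURE

Set $\bar N=N$, except in Appendix E, where $\bar N=Nk_{\max}$. Since $\log\bar N=o(\Delta^2)$, we can choose $\theta$ with

$$\theta\to0,\qquad \theta\Delta^2/\log\bar N\to\infty,\qquad \theta\Delta^2\le\log^2\bar N .$$

Put $t_0=\theta/16$. A quantity is *negligible* if it is $O(\bar N^{-M})$ for every $M$. We omit negligible additive errors from displayed estimates.

The constants $c,C$ may depend on the fixed parameters. In this appendix they do not depend on the current weights. We use the Doob, Burkholder–Davis–Gundy (BDG) and Rosenthal inequalities, also in their Hilbert-space forms.

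### A.1 Coordinates

Let $I\subset\{1,\dots,K\}$, and let $w$ be a probability vector on $I$ with all $w_j\ge\bar N^{-2}$. Under $\mathbb P_w$, let $J\sim w$ and $X_t=ta_J+W_t$. Let $\mathcal F_t$ be the filtration of $X$, and let $\pi_w$ be the law of $(J,W_1)$. The posterior of $J$ and the drift of $X$ are

$$r_j(x,t)\propto w_je^{a_j\cdot x-t|a_j|^2/2},\qquad u_w=\sum_jr_ja_j .$$

Thus $dX=u_w\,dt+dB$ for an $\mathcal F$-Brownian motion $B$. We also have $\nabla r_j=r_j(a_j-u_w)$ and $u^*=u_\varpi$.

Let $H_\beta$ be the orthonormal Hermite polynomials. For $z=x-ta_j$ and $\zeta=y-a_j$, Mehler's formula gives

$$\frac{q_t(x,y)}{\mathcal N(x;ta_j,tI)}=(1-t)^{-d/2}e^{\frac{2z\cdot\zeta-t|\zeta|^2-|z|^2}{2(1-t)}}=\sum_\beta t^{|\beta|/2}H_\beta(z/\sqrt t)H_\beta(\zeta). \tag{6}$$

Define $\Psi(\zeta)=(\theta^{|\beta|/2}H_\beta(\zeta))_{\beta\ne0}\in\ell^2$. Then

$$\int\Psi\,d\gamma=0,\qquad |\Psi(\zeta)|^2=(1-\theta^2)^{-d/2}e^{\theta|\zeta|^2/(1+\theta)}-1 .$$

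Hence $|\Psi|$ has $L^q(\gamma)$ norm $O(\sqrt\theta)$ for each fixed $q$.

A buffer $\mu$ supported on $\bigcup_{j\in I}U_j$ has *weights* $\mu(U_j)$ and *shape* $e_j=\int_{U_j}\Psi(y-a_j)\,\mu(dy)$. Its coordinates relative to $w$ are

$$f_j=\big(\mu(U_j)-w_j,\ e_j\big)/w_j\in\ell^2(\mathbb N^d).$$

For any family $f=(f_j)$ in $\ell^2(\mathbb N^d)$, set $\mathcal M_p=\sum_jw_j|f_j|^p$ and

$$\delta_j(x,t)=\sum_\beta f_{j,\beta}\Big(\frac t\theta\Big)^{|\beta|/2}H_\beta\Big(\frac{x-ta_j}{\sqrt t}\Big),\qquad \bar\delta=\sum_jr_j\delta_j,\qquad V=\sum_jr_j\delta_j(a_j-u_w).$$

On $U_j$ we have $|b-a_j|\le C\Delta e^{-3\Delta^2/8}$. Equations 1 and 6 therefore give, up to a uniformly negligible error,

$$u_\mu-u_w=\frac V{1+\bar\delta},\qquad t\le t_0. \tag{7}$$

**Lemma A.1.** *For $p\in\{2,4,8\}$, along the path $X$,*

$$\mathbb E_w\sup_{t\le t_0}|\bar\delta|^p+\mathbb E_w\Big(\int_0^{t_0}|V|^2dt\Big)^{p/2}\le C\mathcal M_p .$$

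*Proof.* Hypercontractivity (Nelson, 1973) states that $\|\sum c_\beta H_\beta\|_{L^8(\gamma)}^2\le\sum7^{|\beta|}c_\beta^2$. We have $t/\theta\le1/16$ and $\partial_iH_\beta=\sqrt{\beta_i}\,H_{\beta-\mathbf 1_i}$. So, conditionally on $J=j$,

$$\|\delta_j(X_t,t)\|_8\le|f_j|,\qquad \|\nabla\delta_j(X_t,t)\|_8\le C\theta^{-1/2}|f_j| .$$

Given $J$, the process $\delta_J(X_t,t)$ is a sum of Hermite martingales. Hence $\bar\delta=\mathbb E_w[\delta_J\mid\mathcal F_t]$ is a martingale, with differential $\nabla\bar\delta\cdot dB$. The Jensen, Doob and BDG inequalities bound the $p$th moments of $\sup|\bar\delta|$ and $(\int|\nabla\bar\delta|^2)^{1/2}$ by $C\mathcal M_p$. Finally,

$$V=\nabla\bar\delta-\mathbb E_w[\nabla\delta_J\mid\mathcal F_t],$$

and Minkowski's inequality handles the second term because $t_0\le\theta$. ∎

### A.2 The linear response

For weight vectors and for shapes, write $\|x\|_w^2=\sum_j|x_j|^2/w_j$. Suppose that a batch consists of independent points $a_J+\zeta$ with $(J,\zeta)\sim(1+\rho)\pi_w$. Its weights $w'$ and shape $e'$, computed using the labels $J$, satisfy

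$$\mathbb Ew'_j-w_j=w_j\!\int\rho_j\,d\gamma,\qquad \mathbb Ee'_j=w_j\!\int\rho_j\Psi\,d\gamma . \tag{8}$$

As maps of $\rho\in L^2(\pi_w)$, the right sides have norms at most $1$ and $\sqrt\theta$, by Bessel's inequality.

For a shape $e$, take $f_j=(0,e_j)/w_j$ and define

$$\mathsf L_we=\mathbb E_w\Big[\int_0^{t_0}V\cdot dB\,\Big|\,J,W_1\Big].$$

Let $\mathsf A_we$ and $\mathsf B_we$ be the right sides of Eq. 8 at $\rho=\mathsf L_we$. Lemma A.1 gives $\|\mathsf A_w\|\le C$ and $\|\mathsf B_w\|\le C\sqrt\theta$. The *corrector* $\mathsf C_w=\mathsf A_w(\mathrm{Id}-\mathsf B_w)^{-1}$ therefore satisfies

$$\|\mathsf C_w\|\le C,\qquad \mathsf A_w+\mathsf C_w\mathsf B_w=\mathsf C_w. \tag{9}$$

**Lemma A.2.** *If $w'_j=w_j(1+g_j)$ with $|g|_\infty\le1/2$, then $\|\mathsf C_{w'}-\mathsf C_w\|\le C|g|_\infty$ in the operator norm of $\|\cdot\|_w$.*

*Proof.* Fix $e$ and mark the objects built from $w'$ with primes. Let $Z=1+\sum_jr_jg_j$. Then

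$$u_{w'}=u_w+\nabla Z/Z,\qquad ZV'=V-\bar\delta\,\nabla Z/Z .$$

For $M=\int V\cdot dB$ and $M'=\int V'\cdot dB'$, Itô's formula gives

$$ZM'-M=\int(M'-\bar\delta/Z)\,\nabla Z\cdot dB .$$

The martingale $Z-1$ is bounded by $|g|_\infty$, so $\mathbb E_w[\int_t^{t_0}|\nabla Z|^2\mid\mathcal F_t]\le|g|_\infty^2$. By Fubini's theorem,

$$\mathbb E_w\int_0^{t_0}Y_t|\nabla Z|^2dt\le|g|_\infty^2\,\mathbb E_wY_{t_0}$$

for every nonnegative, nondecreasing, adapted $Y$. Take $Y$ to be the running maximum of $(M'-\bar\delta/Z)^2$. Apply Lemma A.1 under the comparable measures $\mathbb P_w$ and $\mathbb P_{w'}$. Since $|1+g_J-Z|\le2|g|_\infty$, we obtain

$$\|(1+g_J)\mathsf L_{w'}e-\mathsf L_we\|_{L^2(\pi_w)}\le C|g|_\infty\|e\|_w .$$

This proves the bound for $\mathsf A$ and $\mathsf B$. The resolvent identity gives it for $\mathsf C$. ∎

### A.3 The terminal law

Call a control *admissible* if it is a convex combination of controls $u_\mu$ and $u_{w'}$ of the above kinds, each giving weight at least $\bar N^{-2}$ to every mode in $I$.

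**Lemma A.3.** *Let $u$ be admissible and $v=u-u_w$. Let $\sigma\le t_0$ be a stopping time with $Q=\int_0^\sigma|v|^2dt\le1$. Put*

$$M=\int_0^\sigma v\cdot dB,\qquad \rho=\mathbb E_w[e^{M-Q/2}-1\mid J,W_1].$$

*Then, in $L^2(\pi_w)$,*

$$\|\rho\|^2\le C\,\mathbb E_wQ,\qquad \|\rho-\mathbb E_w[M\mid J,W_1]\|^2\le C\,\mathbb E_wQ^2 .$$

*If $(J,\zeta)\sim(1+\rho)\pi_w$, then $a_J+\zeta\notin U_J$ has negligible probability, and*

$$\mathrm{TV}\big(p^u,\mathrm{Law}(a_J+\zeta)\big)\le2\,\mathbb P_w(\sigma<t_0)+C\,\mathbb E_wQ^4 .$$

*Proof.* Let $\mathcal E_t$ be the stochastic exponential, stopped at $\sigma$. We claim that $\mathbb E_w\sup|\mathcal E-1|^p\le C\mathbb E_wQ^{p/2}$ for $2\le p\le8$. Up to the first time that $\mathcal E=2$, this is BDG. The same estimate bounds the probability that this time occurs. Afterwards the conditional $p$th moment is bounded, because $Q\le1$. This proves the claim. Both $L^2$ bounds follow, the second from $\mathcal E-1-M=\int(\mathcal E-1)\,dM$.

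Under $\tilde{\mathbb P}=\mathcal E_\sigma\mathbb P_w$, the drift is $u$ until $\sigma$ and $u_w$ afterwards. Splitting on $\{\mathcal E_\sigma>2\}$ gives

$$\tilde{\mathbb P}(\sigma<t_0)\le2\,\mathbb P_w(\sigma<t_0)+C\,\mathbb E_wQ^4 .$$

Consider the cones $|x-ta_j|\le t\Delta/8$ for $t\ge t_0$ and $j\in I$. Under $\mathbb P_w$, the path stays in cone $J$ except with probability $Ce^{-ct_0\Delta^2}$. By Cauchy–Schwarz, this exception is also negligible under $\tilde{\mathbb P}$. In cone $j$,

$$q_t(x,y)\le e^{-t\Delta^2/4}q_t(x,y')\qquad(y\in U_i,\ y'\in U_j,\ i\ne j). \tag{10}$$

So both $u$ and $u_w$ lie within $C\bar N^2\Delta e^{-t\Delta^2/4}$ of $a_j$ there. On $\{\sigma=t_0\}$, replace $u_w$ by $u$ from time $t_0$ until the path leaves the cones. This costs negligible relative entropy. The resulting process has drift $u$ throughout, unless $\sigma<t_0$ or it leaves the cones. ∎

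**Proposition A.4.** *Let $\mu$ have weights $w$ and shape $e$. There is a probability density $1+\rho$, as in Lemma A.3, such that*

$$\mathrm{TV}\big(p^{u_\mu},\mathrm{Law}(a_J+\zeta)\big)\le C\mathcal M_8,\qquad \|\rho\|\le C\|e\|_w,\qquad \|\rho-\mathsf L_we\|^2\le C\mathcal M_4 .$$

*Proof.* Let $\sigma$ be the first time that $|\bar\delta|=1/2$, $\int|v|^2=1$ or $t=t_0$. Before $\sigma$, Eq. 7 gives $|v|\le2|V|$ and $|v-V|\le2|\bar\delta||V|$. By Lemma A.1, both $\mathbb E_wQ^{p/2}$ and $\mathbb P_w(\sigma<t_0)$ are at most $C\mathcal M_p$. Moreover,

$$\mathbb E_w\Big(M-\int_0^{t_0}V\cdot dB\Big)^2\le\mathbb E_w\Big[\big(4\sup\bar\delta^2+\mathbf 1_{\sigma<t_0}\big)\int_0^{t_0}|V|^2\Big]\le C\mathcal M_4 .$$

Now apply Lemma A.3. ∎

## B COLLAPSE TO A SINGLE MODE

We prove Theorem 3.1. For a batch with weights $w$ and shape $e$, let $I$ be the set of modes present, and write

$$n_j=Nw_j,\qquad n=\min_{j\in I}n_j,\qquad s=\sqrt N\,\|e\|_w .$$

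Then $\mathcal M_p\le s^pN^{-1}n^{1-p/2}$.

Consider the *surrogate chain* that draws each batch from the law in Proposition A.4. We *abort* it if a point falls outside its ball, or if $s>c_0\sqrt n$, where $c_0$ is a small constant. Let $k_*$ be the first time that it aborts or that $|I|=1$. At each earlier step, the true and surrogate batches can be coupled except with probability $CN\mathcal M_8\le Cs^8n^{-3}$.

Define the corrected counts $\tilde n=N(w+\mathsf C_we)$. Set $\tilde n_j=n_j$ for absent modes and upon abortion. Before $k_*$, if $c_0$ is small,

$$|\tilde n_j-n_j|\le Cs\sqrt{n_j}\le n_j/10,\qquad \|\rho_j\|_{L^2(\gamma)}\le Cs/\sqrt{n_j}\le1/10 .$$

### B.1 One-step estimates

Primes refer to the next batch, and expectations are conditional on the current one. Each $n'_j$ is binomial, with mean in $[0.9n_j,1.1n_j]$. Hence $n_j'/n_j$ and $\mathbf 1_{n_j'>0}\,n_j/n'_j$ have bounded moments of every fixed order. Also

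$$\|n'_j-n_j\|_8\le C(1+s)\sqrt{n_j}.$$

Given the counts, the offsets in mode $j$ are independent, with density proportional to $(1+\rho_j)\gamma$. Their features $\Psi$ have mean of size at most $C\sqrt\theta\,s/\sqrt{n_j}$, and $L^8$ norm $O(\sqrt\theta)$. Rosenthal's inequality gives, for $2\le p\le8$,

$$\mathbb E[(s')^p\mid w']\le C\theta^{p/2}\Big(1+s^p\max_j(n_j'/n_j)^{p/2}\Big). \tag{11}$$

Let $\mathcal A$ be the event that the chain does not abort and that $|n'_j/n_j-1|\le1/2$ for all $j\in I$. The preceding bounds give

$$\mathbb P(\mathcal A^c)\le C(1+s)^8n^{-4}.$$

Put $z_j=\tilde n_j'-\tilde n_j$ and $\mathcal R=\sqrt\theta+s^2+s^8$. We claim that

$$|\mathbb E[z_j\mathbf 1_{\mathcal A}]|\le C\sqrt{n_j/n}\,(\mathcal R+1/n). \tag{12}$$

To see this, freeze the corrector and let $z^0=N(w'+\mathsf C_we')-\tilde n$. Three estimates combine to give Eq. 12.

- By Eqs. 8 and 9, the terms linear in $e$ cancel in $\mathbb Ez^0$. Proposition A.4 then gives $|\mathbb Ez_j^0|\le CN\sqrt{w_j\mathcal M_4}\le Cs^2\sqrt{n_j/n}$.
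- Lemma A.2, Eq. 11 and Cauchy–Schwarz give $\mathbb E[|z_j-z_j^0|\mathbf 1_{\mathcal A}]\le C\sqrt\theta\,(1+s)^2\sqrt{n_j/n}$.
- Hölder's inequality gives $\mathbb E[|z_j^0|\mathbf 1_{\mathcal A^c}]\le C\sqrt{n_j}\,(1+s)^8n^{-7/2}$.

Now let $j\in I$ minimize $\tilde n_j$. Then $n_j\le11n/9\le0.62N$, so $\operatorname{Var}(n_j')\ge cn$. On $\mathcal A$ we have $z_j^2\ge\frac12(n_j'-n_j)^2-Cn(s^2+s'^2)$. Another use of Hölder's inequality on $\mathcal A^c$ yields

$$\mathbb E[z_j^2\mathbf 1_{\mathcal A}]\ge n\,\big(c-C\mathcal R-C/n\big). \tag{13}$$

### B.2 A Lyapunov function

Let

$$\phi(x)=\sqrt{x/N}-1/x,\qquad g(x)=(Nx)^{-1/2}+x^{-2}.$$

We have $|\phi|\le2$ on $[0.9,1.1N]$. For $x$ comparable to $n$, we have $0<\phi'(x)\le Cg(n)$ and $\phi''(x)\le-cg(n)/n$. Define

$$F=\phi\Big(\min_{j\in I}\tilde n_j\Big)+M_0|I|,$$

with $F=0$ upon abortion. For any $M_0\ge4$, the function $F$ is nonnegative and increases by at most $4$ in one step.

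On $\mathcal A$, we have $F'-F\le\phi(\tilde n_j')-\phi(\tilde n_j)$ for the current minimizer $j$. Taylor's formula, Eqs. 12–13 and the bound on $\mathbb P(\mathcal A^c)$ give

$$\mathbb E[F'-F]\le g(n)\,(-c+C\mathcal R+C/n),$$

with constants independent of $M_0$. For $n$ above a constant $n_0$, the last term is absorbed. For $n\le n_0$, the rarest mode has no offspring with probability at least $e^{-3n_0}$. Taking $M_0=6e^{3n_0}$ then gives $\mathbb E[F'-F]\le-2\le-g(n)$. In all cases,

$$\mathbb E[F'-F]\le g(n)\,(-c+C\mathcal R). \tag{14}$$

Write $g_k$ and $s_k$ for the values of $g(n)$ and $s$ at step $k$, and put

$$S=\mathbb E\sum_{k<k_*}g_k,\qquad S_p=\mathbb E\sum_{k\le k_*}g_ks_k^p .$$

We first truncate $k_*$ at a finite horizon, so that these sums are finite, and remove the truncation at the end. Summing Eq. 14 gives

$$cS\le C+C(\sqrt\theta\,S+S_2+S_8).$$

Next, $g(n')\le g(n)\max_{j\in I'}(1\vee n_j/n'_j)^2$. Equation 11 therefore gives $\mathbb E[g(n')(s')^p]\le C\theta g(n)(1+s^p)$. The first batch comes from the target, so $\mathbb Es_1^p\le C\theta$. Thus

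$$S_p\le C\theta\,(1+S+S_p).$$

Since $\theta\to0$, we conclude that

$$S\le C,\qquad S_2+S_8\le C\theta. \tag{15}$$

As $g_k\ge1/N$, this gives $\mathbb Ek_*\le CN$. The probability of ever aborting, or of a failed coupling, is at most $CS_8+o(1)=o(1)$. This proves part 1.

### B.3 The survivor and its persistence

On $\mathcal A^c$, use $|z_j|\le|n_j'-n_j|+C\sqrt N(s+s')$ and Hölder's inequality. Together with Eq. 12, this gives

$$|\mathbb Ez_j|/N\le C(Nn)^{-1/2}(\mathcal R+1/n)\le Cg(n)\,(\mathcal R+N^{-1/3}).$$

By Eq. 15, the expected sum of these terms is $o(1)$. Hence $\mathbb E\tilde n_j/N$ at time $k_*$ equals $\varpi_j+o(1)$. Without abortion, this ratio is the indicator that mode $j$ survives. This proves part 2.

For part 3, let $c_1=\delta/16$ and

$$\Omega_j=\{y:(y-a_j)\cdot(a_i-a_j)\le(\tfrac12-c_1)|a_i-a_j|^2\text{ for all }i\}\supset U_j .$$

If a batch lies in $\Omega_j$, all its labels are within $C\Delta e^{-c_1\Delta^2}$ of $a_j$. By Eq. 1, so is the control, at every point. The next terminal law is then $o(1)$-close to $\mathcal N(a_j,I)$ in total variation. Each new sample equals $a_j+B_1+o(1)$, so it leaves $\Omega_j$ with probability at most $Ke^{-(1-\delta/2)\Delta^2/8}$. A union bound over $Ne^{(1-\delta)\Delta^2/8}$ samples finishes the proof. ∎

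## C RETENTION WITH EXPONENTIAL BATCHES

We prove Theorem 3.2. Put $a=\Delta/2$ and $\nu=p^{\rm tar}$. Then $u^*(x,t)=b(x)=a\tanh(ax+h)$ for a constant $h$. In this appendix, expectations refer to the optimally controlled process, and $\|\cdot\|$ is the supremum norm. Let $\Phi(u)=u_{p^u}$ be the infinite-batch update.

### C.1 Linearization

Define

$$\mathcal Gv(y)=\mathbb E\Big[\int_0^1v\,dB\,\Big|\,X_1=y\Big],\qquad \mathcal V\rho(x,t)=\operatorname{Cov}\big(b(X_1),\rho(X_1)\mid X_t=x\big).$$

Let $u=u^*+v$ with $\epsilon=\|v\|\le a^{-3}$, and let $\rho=p^u/\nu-1$. Given $X_1=y$, we have $X_t=ty+\beta_t$ for a standard Brownian bridge $\beta$. The process $B$ is then a Brownian motion plus the drift $y-\beta_t/(1-t)-b(X_t)$. The variable $\int_0^1|\beta_t|/(1-t)\,dt$ is sub-Gaussian. With $\bar y=|y|+a$, Girsanov's formula therefore gives

$$|\log(1+\rho)|+|\mathcal Gv|\le C\epsilon\bar y,\qquad |\rho-\mathcal Gv|\le C\epsilon^2\bar y^2e^{C\epsilon\bar y}. \tag{16}$$

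By Eq. 1, $\Phi(u)-u^*=\mathcal V\rho/\mathbb E[1+\rho(X_1)\mid X_t]$. Also

$$\operatorname{Var}(b(X_1)\mid X_t=x)\le a^2-b(x)^2\le Ca^2e^{-2a|x|}.$$

Cauchy–Schwarz and Eq. 16 now give

$$|\Phi(u)-u^*|\le Ca^2\epsilon\,e^{-a|x|/2},\qquad \|\Phi(u)-u^*-\mathcal V\mathcal Gv\|\le Ca^3\epsilon^2. \tag{17}$$

### C.2 Decay of the linearized iteration

For smooth $\rho$, put $\rho_t(x)=\mathbb E[\rho(X_1)\mid X_t=x]$ and $\psi_t(x)=\mathbb E[\rho'(X_1)\mid X_t=x]$. The density of $X_1$ given $X_t=x$ is

$$P_t(x,y)=\mathcal N(y;x,1-t)\,e^{-a^2(1-t)/2}\,\frac{\cosh(ay+h)}{\cosh(ax+h)} .$$

Differentiation gives $\mathcal V\rho=\partial_x\rho_t-\psi_t$. With $\mathcal L=b\,\partial_x+\frac12\partial_x^2$, it follows that

$$(\partial_t+\mathcal L+b')\mathcal V\rho=-b'\psi_t,\qquad \mathcal V\rho(\cdot,1)=0 .$$

Apply Itô's formula to a spatial antiderivative of $\mathcal V\rho$. Substituting $X_t=ty+\beta_t$ and differentiating in $y$ gives

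$$(\mathcal G\mathcal V\rho)'(y)=\mathbb E\Big[\int_0^1t\,b'(X_t)\,\psi_t(X_t)\,dt\,\Big|\,X_1=y\Big]=:\mathcal T\rho'(y). \tag{18}$$

The operator $\mathcal T$ preserves positivity, because $b'>0$.

Let $\nu_t$ be the density of $X_t$. Then $\mathbb E[1/\nu(X_1)\mid X_t=x]=1/(t\nu_t(x))$. The backward equation gives $\partial_t\int P_t\,dx=\int b'P_t\,dx$. Hence

$$\nu(y)\,\mathcal T(1/\nu)(y)=\int_0^1\!\!\int b'(x)P_t(x,y)\,dx\,dt=1-\int P_0(x,y)\,dx\le1-\lambda,$$

where $\lambda=ce^{-a^2/2}/a$. The last step uses $P_0(x,y)\ge\gamma(x-y)e^{-a^2/2-a|x-y|}$.

For $|y|\ge a$ and large $a$,

$$\mathcal T1(y)\le Ca^2\int_0^1t\,\big(e^{-at|y|}+e^{-ty^2/8}\big)\,dt\le\tfrac12 .$$

Let $M_1=\max_{|y|\le a}1/\nu(y)\le Ce^{a^2/2}$. The function $\omega=\min(1/\nu,M_1)\ge1$ satisfies $\mathcal T\omega\le(1-\lambda)\omega$. Therefore $\|\mathcal T^l\|\le M_1(1-\lambda)^l$.

If $|\rho|\le\bar y$, differentiating $P_t$ gives $|\psi_t(x)|\le Ca(|x|+a)(1-t)^{-1/2}$. Equation 18 then shows that $\mathcal G\mathcal V\rho$ is $Ca^4$-Lipschitz. By approximation, this holds for measurable $\rho$ as well. Since also $\|\mathcal V\rho\|\le Ca^2\|\rho'\|$, we obtain

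$$\sum_{l\ge0}\|(\mathcal V\mathcal G)^l\|\le a^Ce^{a^2}. \tag{19}$$

### C.3 Sampling error

Let $\hat p$ be the empirical measure of $N$ draws from $p^u$, with $u$ as above. We show that, except with probability $O(N^{-M})$ for every $M$,

$$\|u_{\hat p}-\Phi(u)\|\le Ce^{-3a^2}. \tag{20}$$

The two distribution functions differ by at most $N^{-1/3}$, except with probability $2e^{-2N^{1/3}}$ (Massart, 1990). All samples lie in $[-Y,Y]$ with $Y=\log N/(50a)$, except with probability $2Ne^{-cY^2}$. Both exceptions are small enough, since $\log N/a^2\to\infty$.

Both controls take values in $[-a,a]$, and they are nondecreasing in $x$ because $b$ is. By Eq. 17, $\Phi(u)$ is within $Ce^{-3a^2}$ of $\pm a$ at $x=\pm6a$. It therefore suffices to treat $|x|\le6a$.

Suppose first that $1-t\le e^{-12a^2}$. Both measures give mass at least $e^{-Ca^2}$ to the interval of radius $e^{-6a^2}$ about $x/t$. Points farther than $e^{-4a^2}$ from $x/t$ have relative kernel weight at most $\exp(-ce^{4a^2})$. Both controls are thus within $2a^2e^{-4a^2}$ of $b(x/t)$.

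Otherwise, normalize the kernel as $\mathcal N(y;x,1-t)/\gamma(y)$. This function is unimodal in $y$, and at most $e^{6a^2+6aY}=e^{6a^2}N^{0.12}$ on $[-Y,Y]$. By Eq. 16, its integral against $p^u$ is at least $e^{-Ca^2}$, and the part outside $[-Y,Y]$ is at most $e^{-cY^2}$. Integration by parts bounds the errors in the numerator and denominator of Eq. 1 by $e^{Ca^2}N^{-1/5}$. This proves Eq. 20.

For $v_k=u_k-u^*$, Eqs. 17 and 20 give

$$v_{k+1}=\mathcal V\mathcal Gv_k+O\big(a^3\|v_k\|^2+e^{-3a^2}\big),\qquad v_0=0 .$$

By Eq. 19, induction and a union bound, $\|v_k\|\le e^{-3a^2/2}$ for all $k\le N^M$, with probability tending to one. Girsanov's formula and Pinsker's inequality give $\mathrm{TV}(p_k,\nu)\le\|v_k\|/2$. ∎

## D THE DIFFUSION LIMIT WITH DAMPING AND REPLAY

### D.1 Linear recursions

Let $(w_k,e_k)$ be the weights and shape of batch $k$, and let $(\bar w_k,\bar e_k)$ be those of $\mu_k$. For $k\le0$ set $(\bar w_k,\bar e_k)=(\varpi,0)$, which represents $u_0=u_\varpi$. With $\omega_l=\eta(1-\eta)^l$, define

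$$m_k=\sum_{l\ge0}\omega_l\bar w_{k-l},\qquad E_k=\sum_{l\ge0}\omega_l\bar e_{k-l},\qquad \Sigma_k=\sum_{l\ge0}\omega_l(\bar w_{k-l}-m_k)^{\otimes2},$$

and put $\xi_{k+1}=w_{k+1}-m_k$. We need three algebraic facts.

First, the quantity

$$\Lambda_k=\frac{m_k}\eta+\sum_{i=0}^{R-2}\frac{R-1-i}R\,w_{k-i}$$

satisfies $\Lambda_{k+1}-\Lambda_k=\xi_{k+1}$, and its coefficients sum to $G$. The same combination $\Lambda_k^e$ of $E_k$ and the $e_{k-i}$ satisfies $\Lambda^e_{k+1}-\Lambda^e_k=e_{k+1}-E_k$.

Second, the vector $(m_k,w_k,\dots,w_{k-R+2})$ evolves by a stochastic matrix, plus a multiple of $\xi_{k+1}$. The $R$th power of this matrix has a positive first column, so differences between coordinates contract geometrically. Taking generating functions gives

$$\bar w_k-m_{k-1}=\sum_{l=0}^{k-1}h_l\,\xi_{k-l},$$

plus a geometrically decaying contribution from the initial buffer. Here $h_l$ is given by Eq. 4 and decays geometrically.

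Third, $\Sigma_k=(1-\eta)\Sigma_{k-1}+\eta(1-\eta)(\bar w_k-m_{k-1})^{\otimes2}$. Up to the initial contribution, it follows that

$$\Sigma_k=\sum_{l,l'<k}c_{ll'}\,\xi_{k-l}\xi_{k-l'}^\top,\qquad |c_{ll'}|\le Ce^{-c(l+l')},\qquad \sum_{l\ge0}c_{ll}=\varsigma. \tag{21}$$

### D.2 Expansion of one step

Fix a horizon $T$. Stop when $k\ge NT$ or $\min_jm_{k,j}\le\kappa/2$. Stop also if a sample leaves the balls, or if $|\xi_k|+|e_k|>N^{-0.45}$. All estimates below concern the stopped process.

Use $m_k$ as the reference weights. For $l\le\log^2N$, the buffer of age $l$ has coordinates of size at most $N^{-0.4}$. Older buffers contribute negligibly on $[0,t_0]$, since $t_0\Delta^2\le\log^2N$.

Let $\bar\delta^l$ and $V^l$ be the fields of the recent buffers, and let $v=u_k-u_{m_k}$. Let $\sigma$ be the first time that some $|\bar\delta^l|=1/2$, or $\int|v|^2=1$, or $t=t_0$. Before $\sigma$, Eq. 7 gives

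$$v=\sum_l\omega_l\big(V^l-\bar\delta^lV^l+O(|\bar\delta^l|^2|V^l|)\big). \tag{22}$$

Lemma A.1 gives $\mathbb P(\sigma<t_0)+\mathbb EQ^4\le CN^{-3}$. By Lemma A.3, we may draw all $O(N^2)$ samples from the laws $(1+\rho_k)\pi_{m_k}$, at a total cost of $o(1)$ in probability.

The weight components cancel in $\sum_l\omega_lV^l$, leaving the field of the shape $E_k$. Hölder's inequality and Lemma A.1 give

$$\|Q^{1/2}\|_4\le C|E_k|+CN^{-0.8}.$$

They also show that the cubic term of Eq. 22, and the removal of $\sigma$, each change $M$ by $O(N^{-1.2})$ in $L^2$. Hence

$$\rho_k=\mathsf L_{m_k}E_k+\mathsf Q_{m_k}[\Sigma_k]+\mathrm{rem}_k, \tag{23}$$

where

$$\mathsf Q_w[\Sigma]=-\sum_{i,i'}\frac{\Sigma_{ii'}}{w_iw_{i'}}\,\mathbb E_w\Big[\int_0^{t_0}r_{i'}\,dr_i\,\Big|\,J,W_1\Big]$$

and

$$\|\mathrm{rem}_k\|\le C\sum_l\omega_l|\bar e_{k-l}|\big(|\bar e_{k-l}|+|\bar w_{k-l}-m_k|\big)+CN^{-1.2}.$$

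We have $\|\rho_k\|\le C|E_k|+CN^{-0.8}$. For every fixed $q$, Eq. 8 and Rosenthal's inequality then give $\|e_{k+1}\|_q\le C\sqrt\theta\,(\|E_k\|_q+N^{-1/2})$. By induction,

$$\|e_k\|_q\le C\sqrt{\theta/N},\qquad \|\xi_k\|_q\le CN^{-1/2}. \tag{24}$$

The two auxiliary stopping rules are therefore triggered with probability $o(1)$, and $\mathbb E\|\mathrm{rem}_k\|=o(1/N)$.

Write $\mathbb E_k$ for expectation given the batches up to $k$. Equations 8 and 23 give, with errors measured in $L^1$,

$$\mathbb E_k\xi_{k+1}=\mathsf A_{m_k}E_k+\mathsf q(m_k)[\Sigma_k]+o(1/N),\qquad \mathbb E_ke_{k+1}=\mathsf B_{m_k}E_k+o(1/N),$$

where

$$\mathsf q_j(w)[\Sigma]=-\sum_{i,i'}\frac{\Sigma_{ii'}}{w_iw_{i'}}\,\mathbb E\int_0^\infty r_{i'}\,d\langle r_i,r_j\rangle .$$

Here Brownian scaling has replaced $a_j$ by $\alpha_j$, and $t_0$ by $t_0\Delta^2\to\infty$. The expected integrand and its $w$-derivatives decay exponentially in time, uniformly on compact subsets of the open simplex. So the passage to infinite time is uniform, and $\mathsf q$ is smooth. Since $\sum_ir_i=1$, we have $\mathsf q(w)[\Gamma(w)]=D(w)$.

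The conditional covariance of $\xi_{k+1}$ is multinomial, and equals $(\Gamma(m_k)+o(1))/N$.

### D.3 Averaging

By Eq. 9,

$$\mathsf A_{m_k}E_k=\mathsf C_{m_k}\big(e_{k+1}-\mathsf B_{m_k}E_k\big)-\mathsf C_{m_k}\big(\Lambda^e_{k+1}-\Lambda^e_k\big).$$

Summed over $k$, the first term is a martingale of variance $O(\theta)$, plus $o_{\mathbb P}(1)$. For the second term, sum by parts and use Lemma A.2 and Eq. 24. This bounds its largest partial sum by $O(\sqrt\theta)$ in $L^1$. The shapes therefore contribute nothing in the limit.

Next, insert Eq. 21 into $\sum_k\mathsf q(m_k)[\Sigma_k]$. In the term indexed by $(l,l')$, make two replacements.

- Replace $m_k$ by $m_{k-1-\max(l,l')}$. This costs $O((1+l+l')N^{-3/2})$ per step.
- Replace each $\xi$ by its conditionally centered version. This costs $o(1/N)$ per step.

For $l\ne l'$, what remains is a sum of martingale differences with $L^2$ norm $O(N^{-1/2})$. The same holds for $l=l'$ after subtracting the conditional covariance. Summing against $c_{ll'}$, and using $\Lambda_k=Gm_k+o(1)$, we obtain

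$$G(m_k-\varpi)=\frac\varsigma N\sum_{i<k}D(m_i)+\sum_{i<k}(\xi_{i+1}-\mathbb E_i\xi_{i+1})+o_{\mathbb P}(1),$$

uniformly up to the stopping time.

The martingale has predictable covariation $N^{-1}\sum_{i<k}\Gamma(m_i)+o(1)$, and its increments have fourth moments $O(N^{-2})$. The processes $m_{\lfloor N\tau\rfloor}$ are therefore tight, with continuous limit points. Every limit point solves the stopped martingale problem for Eq. 5.

On compact subsets of the open simplex, the coefficients are Lipschitz and the diffusion is nondegenerate along the simplex. So the solution is unique. Its hitting time of level $\kappa$ is almost surely finite, and is almost surely a continuous functional of the path. Finally, $p_k(U_j)=m_{k,j}+o(1)$ uniformly. Letting $T\to\infty$ proves Theorem 3.3. ∎

### D.4 Two modes

The martingale $r_i$ ends in $\{0,1\}$. Itô's formula for $r_i^3$ gives $\mathbb E\int_0^\infty r_i\,d\langle r_i\rangle=(w_i-w_i^3)/3$. Since $r_2=1-r_1$,

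$$D_1(w)=-\frac{1-w_1^2}3+\frac{1-w_2^2}3=\frac{2w_1-1}3 .$$

With replay alone, the mean exit time $\chi$ solves $w_1(1-w_1)\chi''=-2G^2$ with zero boundary values. This gives part 1 of Corollary 3.4.

With damping alone, $x=2w_1-1$ solves

$$dx=\tfrac23\eta(1-\eta)\,x\,d\tau+\eta\sqrt{1-x^2}\,d\mathsf W .$$

Let $\lambda=2(1-\eta)/(3\eta)$. The scale density is $(1-x^2)^\lambda$. It concentrates at $0$ as $\eta\to0$, which proves the claim about the winner. The mean exit time from $x_0$ is

$$\mathbb E\mathsf T=\frac2{\eta^2}\int_{|x_0|}^1\iota(y)\,dy,\qquad \iota(y)=(1-y^2)^\lambda\int_0^y(1-z^2)^{-\lambda-1}dz .$$

Substituting $-\log(1-z^2)$ as the variable of integration shows that $\iota(y)\sim1/(2\lambda y)$, uniformly when $\lambda y^2\to\infty$. Also $\iota(y)\le\operatorname{artanh}y$, so the range $y\le\lambda^{-1/2}(\log\lambda)^{1/4}$ contributes $o(\lambda^{-1}\log\lambda)$. Integrating gives both asymptotic formulas. ∎

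## E THE GROWING BUFFER

We prove Theorem 3.5. Let $(\bar w_k,\bar e_k)$ describe the buffer after $k$ batches. Use the surrogate laws of Proposition A.4. Stop if a sample leaves its ball, or if some $\bar w_{k,j}\le\varpi_j/2$.

By Eq. 8, $|\mathbb E_ke_{k+1}|\le C\sqrt\theta\,|\bar e_k|$. The centered part of $e_{k+1}$ has $L^8$ norm at most $C\sqrt{\theta/N}$. BDG gives

$$k\|\bar e_k\|_8\le C\sqrt{\theta k/N}+C\sqrt\theta\sum_{i<k}\|\bar e_i\|_8 .$$

Since $\theta\to0$, induction yields $\|\bar e_k\|_8\le C\sqrt{\theta/(Nk)}$. Thus $\max_k|\bar e_k|=O_{\mathbb P}(N^{-1/2})$. The coupling with the true chain fails with probability at most $CN\sum_k\mathbb E|\bar e_k|^8+o(1)=o(1)$.

The weights obey

$$\bar w_{k+1}-\bar w_k=\frac{w_{k+1}-\bar w_k}{k+1}.$$

The martingale parts have total variance $O(1/N)$. The conditional means have total $L^1$ norm at most $C\sum_k\|\bar e_k\|_8/k=O(N^{-1/2})$. So $\max_k|\bar w_k-\varpi|=O_{\mathbb P}(N^{-1/2})$, and the process is stopped with probability $o(1)$. Proposition A.4 gives

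$$\mathrm{TV}(p_k,p^{\rm tar})\le C|\bar w_k-\varpi|+C|\bar e_k|,$$

which completes the proof. ∎

## F MODES OF ARBITRARY SHAPE

We prove Proposition 3.6. Suppose that the current batch has weights $w$ and lies within a fixed distance of the centers. Since $b(y)=y+\nabla\log p^{\rm tar}_\Delta(y)$, the labels near $a_j$ equal $a_j+O(1)$.

Let $t_1=\Delta^{-3/2}$. Under $\mathbb P_w$, with probability tending to one, $|X_t|\le C\Delta^{-1/2}$ for all $t\le t_1$. In this region, the ratio in Eq. 6 equals $1+O(\Delta^{-1/2})$ at every buffer point. Hence

$$|u_\mu-u_w|=O(\Delta^{1/2}),\qquad \int_0^{t_1}|u_\mu-u_w|^2dt=O(\Delta^{-1/2}).$$

By Girsanov's theorem, stopped on leaving the region, the two path laws on $[0,t_1]$ are $o(1)$-close in total variation. So $|X_{t_1}-t_1a_j|\le t_1\Delta/32$ with probability $w_j+o(1)$.

By Eq. 10, the drift equals $a_j+O(1)$ in the cone $|x-ta_j|\le t\Delta/8$, $t\ge t_1$. Since $t_1\Delta^2\to\infty$, the path stays in this cone with probability tending to one. It then ends at $a_j+O_{\mathbb P}(1)$.

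The next batch therefore has asymptotically multinomial counts and tight offsets from the centers. These estimates are uniform over batches within the given distance. Induction over finitely many iterations proves the proposition. ∎
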